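# The Accuracy Limit of Image Registration from Spline Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two images related by a rigid or volume-preserving affine transformation are often registered after being reduced to spline coefficients. We ask how accurately noise-free coefficients of mesh width $h$ determine the transformation. For every compactly supported $C^s$ image without symmetries, and every transformation under which the two grids have no parallel knot hyperplanes, we find the order of the smallest error that any method can guarantee as $h\to0$. For pixel averages it is $h^{s+1}$. For the quadratic and linear splines used by Schröter, Helmke and Sauer, and for generic $C^3$ images and transformations, a rigid motion is determined exactly once $h$ is small. A volume-preserving map is then determined to order $h^5$ in dimensions 2 to 4, to order $h^6$ in dimensions 5 and 6, and exactly from dimension 7 on. On the volume-preserving group, their cost function generically gives an error of order $h^2$, even for smooth images.

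## 1. Introduction

This paper concerns the accuracy with which a transformation can be recovered from two compressed images. An image is a compactly supported function $f:\mathbb R^n\to\mathbb R$ of class $C^s$, with $n\ge2$ and $s\geq 1$. A second image is given by
$$g(x)=f(Mx),\qquad Mx=Ax+t,$$
where $M$ lies in the Euclidean group $SE(n)$ or the special affine group $SA(n)$. We are given only the least squares approximations of $f$ and $g$ by tensor product splines of mesh width $h$ and degrees $p\ge q$. Degree zero corresponds to pixel averages. The task is to find $M$.

Registration from spline approximations goes back at least to Unser, Aldroubi and Gerfen [12]. Schröter, Helmke and Sauer [9] consider $C^3$ images and take $(p,q)=(2,1)$. They maximize an approximate correlation by a Newton method on the group, which works on the coefficients alone and converges locally quadratically. Their experiments show high accuracy on coarse meshes, together with a systematic error that they do not analyze. One may therefore ask how much of this error is due to the method and how much to the data.

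The known limits for registration are mostly bounds of Cramér–Rao type, see e.g. [1, 6], which vanish with the noise. Savari [7] gives noise-free limits for point samples of piecewise constant signals in one dimension. The closest work is that of Baboulaz and Dragotti [2]. Following [3], they use the polynomials contained in a spline space to compute moments exactly, and they recover an affine map from the moments up to order three. This covers cubic splines. Scholefield and Dragotti [8] give an approximate variant for translations and general kernels. We know of no converse to these results, and of no sharp error bound for lower degrees.

We determine the optimal order for all degrees, provided that $f$ has no symmetries and the two grids have no parallel knot hyperplanes (Theorem 3.4). The main step is a lower bound. We construct perturbations of the image that change the coefficients on one grid as prescribed and leave those on the other grid unchanged. It follows that moments of polynomials common to both spline spaces are the only source of exact registration. For pixel averages the optimal order is always $h^{s+1}$.

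In the appendix we compute the order for generic images and transformations, in all cases except $p=q=1$, $n\ge5$. For example, quadratic splines already determine a volume-preserving map exactly in space, but not in the plane. In the setting of [9], that is $s=3$, $p=2$, $q=1$, the result is as follows.

| group | $SE(n)$ | $SA(n)$, $n=2,3,4$ | $SA(n)$, $n=5,6$ | $SA(n)$, $n\ge7$ |
|---|---|---|---|---|
| generic optimal error for small $h$ | $0$ | $h^5$ | $h^6$ | $0$ |

In section 4 we show that the cost function of [9] generically yields only the order $h^2$ on $SA(n)$.

## 2. Spline Data

### 2.1. Notation and Assumptions

Let $G$ be $SE(n)$ or $SA(n)$, with the Frobenius distance $|M'-M|$. An element $X=(\Omega,v)$ of its Lie algebra $\mathfrak g$ acts on functions by $X\psi=(\Omega x+v)\cdot\nabla\psi$. Since $\operatorname{tr}\Omega=0$, this operator is skew-adjoint for the $L^2$ pairing $\langle\cdot,\cdot\rangle$.

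We write $\|\cdot\|_j$ for the $C^j$ norm. The polynomials of total degree at most $a$ form the space $P_a$, and those of degree at most $a$ in each variable form $Q_a$. For a polynomial, $|\psi|$ is the Euclidean norm of its coefficients.

Let $B^a$ be the centered tensor product B-spline of degree $a$, with Fourier transform
$$b_a(\xi)=\prod_{i=1}^n\Big(\frac{\sin(\xi_i/2)}{\xi_i/2}\Big)^{a+1}.$$
The space $V_h^a$ of all series $\sum_{k\in\mathbb Z^n}c_kB^a(x/h-k)$ contains $Q_a$. Two compactly supported images have the same least squares spline approximation if and only if their difference is orthogonal to $V_h^a$.

We call $M$ *oblique* if every row of $A$ has at least two nonzero entries. This says that no knot hyperplane is mapped to a hyperplane parallel to a knot hyperplane. The condition is open and dense, and it is preserved by inversion.

Throughout, we fix integers $s\ge1$ and $p\ge q\ge0$, a bounded connected open set $D$, an image $f\in C_c^s(D)$ and $M\in G$. We put $g=f\circ M$ and assume:

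- the identity is the only $N\in G$ with $f\circ N=f$;
- $M$ is oblique.

Constants may depend on these data. They never depend on $h$ or on the competing transformation $M'$. The sign $\asymp$ denotes inequalities in both directions up to constants.

A pair $(f',M')\in C_c^s(D)\times G$ is *compatible* if it produces the same coefficients as $(f,M)$, that is,
$$f'-f\perp V_h^p,\qquad f'\circ M'-g\perp V_h^q. \tag{2.1}$$
With $\inf\emptyset=\infty$ and a fixed $\rho>0$, define
$$\kappa_h(M')=\inf\{\|f'-f\|_s:(f',M')\text{ is compatible}\},$$
$$E_h=\sup\{|M'-M|:M'\in G,\ \kappa_h(M')<\rho\}.$$

This is the usual error notion of optimal recovery [5]. Every method gives the same answer for all compatible pairs. Its worst error over those with $\|f'-f\|_s<\rho$ is therefore at least $E_h/2$. Conversely, consider a method that returns a compatible pair whose norm $\|f'\|_s$ is within $1$ of the least possible value. Its error is at most $E_h$, taken with $\rho=2\|f\|_s+2$. The order of $E_h$ will not depend on $\rho$.

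### 2.2. The Moment Defect

For a polynomial $\psi$ let
$$\mu_{M'}(\psi)=\langle f\circ M'-g,\psi\rangle=\langle f,\psi\circ M'^{-1}-\psi\circ M^{-1}\rangle .$$
This is a polynomial function of $M'\in G$. Its derivative along $Me^{\tau X}$ at $\tau=0$ is $\langle Xg,\psi\rangle=-\langle g,X\psi\rangle$.

**Lemma 2.1.** *There is a degree $d\ge np$ such that $\|\mu_{M'}|_{P_d}\|\asymp|M'-M|$ for $M'$ near $M$.*

*Proof.* If $Xg=0$, then $g\circ e^{\tau X}=g$ for all $\tau$, so $X=0$ by assumption. By the Weierstrass theorem, the decreasing subspaces $\{X\in\mathfrak g:Xg\perp P_d\}$ thus have trivial intersection. They are therefore trivial for large $d$, and then $M'\mapsto\mu_{M'}|_{P_d}$ is an immersion at $M$. ∎

We fix such a $d$. Let $\sigma(M')$ be the least nonnegative constant with
$$|\mu_{M'}(\pi)|\le\sigma(M')\,|\pi\circ M'^{-1}-\pi'|\qquad\text{for all }\pi\in Q_q,\ \pi'\in Q_p, \tag{2.2}$$
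and put $\sigma(M')=\infty$ if there is none. Thus $\sigma(M')$ is finite if and only if $\mu_{M'}$ vanishes on the space of common polynomials
$$W(M')=Q_q\cap(Q_p\circ M').$$

Put $\sigma_*(\delta)=\inf\{\sigma(M'):|M'-M|=\delta\}$. By the Tarski–Seidenberg theorem, the set where $\sigma_*$ is finite is semialgebraic, and $\sigma_*$ is a semialgebraic function on it. A semialgebraic function on $(0,\delta_0)$ either vanishes near $0$ or is asymptotic to $c\delta^\lambda$ with $c\ne0$ and $\lambda\in\mathbb Q$; see e.g. [4]. Hence exactly one of the following holds for small $\delta>0$, and it defines the *index* $\lambda$ of $(f,M)$:

- $\sigma_*$ is bounded away from zero, possibly infinite, and we set $\lambda=0$;
- $\sigma_*(\delta)\asymp\delta^\lambda$ with a rational $\lambda>0$;
- $\sigma_*=0$, and we set $\lambda=\infty$.

The index depends on the image only through finitely many moments.

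## 3. The Optimal Registration Error

### 3.1. Calculation of Moments

We first estimate those moments that the data do not give exactly. For $\psi\in P_d$ and $h\le1$, define $\psi^\sharp\in P_d$ by
$$\int\psi^\sharp(x-h\xi)B^a(\xi)\,d\xi=\psi(x).$$
The operator on the left is the identity plus an operator that lowers the degree. So $\psi^\sharp$ exists, is unique and satisfies $|\psi^\sharp|\le C|\psi|$. Let
$$S_h^a\psi=\sum_k\psi^\sharp(hk)B^a(\cdot/h-k)\in V_h^a .$$
For $a=0$ this is Sheppard's correction of grouped moments [10]. The following estimate combines it with the argument of Strang and Fix [11].

**Lemma 3.1.** *Let $j\ge0$, and let $z\in C^j$ be supported in a fixed bounded set. Then, for all $\psi\in P_d$,*
$$|\langle z,\psi-S_h^a\psi\rangle|\le Ch^{j+a+1}\|z\|_j\,|\psi| .$$

*Proof.* Taylor expansion of $\psi^\sharp$ about $x$ gives
$$S_h^a\psi(x)=\sum_{|\alpha|\le d}h^{|\alpha|}\partial^\alpha\psi^\sharp(x)\,\beta_\alpha(x/h),\qquad \beta_\alpha(\xi)=\sum_k\frac{(k-\xi)^\alpha}{\alpha!}B^a(\xi-k).$$
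The functions $\beta_\alpha$ are bounded and periodic. If each is replaced by its mean $\bar\beta_\alpha$, the sum becomes $\psi(x)$. Since $b_a$ vanishes to order $a+1$ on $2\pi\mathbb Z^n\setminus\{0\}$, the function $\beta_\alpha$ is constant almost everywhere for $|\alpha|\le a$.

For $|\alpha|>a$ put $\varphi=z\,\partial^\alpha\psi^\sharp$. Then
$$\int(\beta_\alpha(x/h)-\bar\beta_\alpha)\varphi(x)\,dx=\int_{[0,1]^n}\beta_\alpha(\xi)\Big(h^n\sum_k\varphi(hk+h\xi)-\int\varphi\Big)d\xi .$$
The Euler–Maclaurin formula, applied in one variable at a time, bounds the bracket by $Ch^j\|\varphi\|_j$. ∎

### 3.2. Perturbations Seen by One Grid

The next lemma is a dual form of the Bramble–Hilbert lemma. We include the standard argument.

**Lemma 3.2.** *Let $K$ be a compact subset of a connected open set $O$. There are a compact set $K'\subset O$ and a constant $C$ such that every continuous $e\perp Q_a$ supported in $K$ can be written as*
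$$e=\sum_{i=1}^n\partial_i^{a+1}\phi_i,\qquad \operatorname{supp}\phi_i\subset K',\qquad\|\phi_i\|_0\le C\|e\|_0,$$
*where $\phi_i,\partial_i\phi_i,\dots,\partial_i^{a+1}\phi_i$ are continuous.*

*Proof.* Suppose first that $e$ is supported in an open box $I_1\times\dots\times I_n$. Choose $\theta_{ik}\in C_c^\infty(I_i)$ with $\int\theta_{ik}(\tau)\tau^l\,d\tau=\delta_{kl}$ for $0\le k,l\le a$, and let
$$R_ie(x)=\sum_{k=0}^a\theta_{ik}(x_i)\int\tau^k e(x_1,\dots,x_{i-1},\tau,x_{i+1},\dots,x_n)\,d\tau .$$
Since $e\perp Q_a$, we have $R_n\cdots R_1e=0$. Hence
$$e=\sum_i(I-R_i)R_{i-1}\cdots R_1e .$$
The $i$th term has vanishing moments up to order $a$ on every line in the $i$th coordinate direction. Its $(a+1)$-fold primitive $\phi_i$ in that direction is therefore supported in the box.

In general, cover $K$ by finitely many open boxes with closures in $O$, such that each box after the first meets an earlier one. Split $e$ by a partition of unity, and go through the boxes from the last to the second. From the current piece subtract a combination of fixed bump functions that has the same $Q_a$-moments and is supported in the intersection with an earlier box. Add this combination to the piece of that earlier box. At the end, all pieces are orthogonal to $Q_a$ and bounded by $C\|e\|_0$. ∎

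By Lemma 3.2, such an $e$ acts on a spline only through the jumps of its highest derivatives. We now reproduce this action by small bumps on the faces of the grid, much as face bubble functions are used in finite element analysis [13]. The point is to place the bumps where the splines of the other grid are polynomials.

**Lemma 3.3.** *Let $a,a'\ge0$, let $K\subset O$ be as above, and let $\mathcal L\subset G$ be a compact set of oblique transformations. There are $h_0,C>0$ and a compact set $K''\subset O$ with the following property. For every $h\le h_0$, $L\in\mathcal L$ and continuous $e\perp Q_a$ supported in $K$, there is a $u\in C^\infty$ supported in $K''$ with*
$$u-e\perp V_h^a,\qquad u\perp V_h^{a'}\circ L,\qquad \|u\|_j\le Ch^{-j-a-1}\|e\|_0\quad(0\le j\le s).$$

*Proof.* By Lemma 3.2 it suffices to treat $e=\partial_1^{a+1}\phi$ and to bound $u$ in terms of $\|\phi\|_0$. Write $x=(x_1,x')$. Let $F$ run through the $(n-1)$-dimensional faces of the cells of $V_h^a$ that are normal to the first axis. For $w\in V_h^a$, let $J_F(x')$ be the jump of $\partial_1^aw$ across $F$. It is a polynomial of degree at most $a$ in each variable. Integration by parts gives
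$$\langle e,w\rangle=(-1)^{a+1}\sum_F\int_F\phi\,J_F\,dx'. \tag{3.1}$$

We claim that there is an $\eta\in(0,\frac12)$, independent of $h$, $L$ and $F$, with the following property. Each $F$ contains a point $z_F$ such that the ball $B(z_F,\eta h)$ meets no knot hyperplane of $V_h^a$ or $V_h^{a'}\circ L$ other than the one containing $F$.

Indeed, only a bounded number of the other hyperplanes come within distance $h/2$ of $F$. None of them is parallel to $F$, because $L$ is oblique. Their angles with $F$ are bounded below, because $\mathcal L$ is compact. Their $\eta h$-neighborhoods therefore cover at most a fraction $C\eta$ of $F$, which proves the claim. The balls lie on different faces and cross no other knot hyperplane, so they are pairwise disjoint.

On $B(z_F,\eta h)$, every element of $V_h^{a'}\circ L$ is a polynomial in $P_{na'}$. On the same ball, $w$ is the sum of a polynomial in $P_{na}$ and
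$$\frac{(x_1-z_{F,1})_+^a}{a!}\,J_F(x').$$
For $a=0$ the truncated power is the Heaviside function.

The functions $(\xi_1)_+^a\,\xi'^\alpha/a!$, with $\alpha\in\{0,\dots,a\}^{n-1}$, are linearly independent modulo polynomials on $B(0,\eta)$. This holds because a polynomial that vanishes on a half ball is zero. Hence there are $\omega_\alpha\in C_c^\infty(B(0,\eta))$ that are biorthogonal to these functions and orthogonal to $P_{n\max(a,a')}$. Put $\omega_{F,\alpha}(x)=\omega_\alpha((x-z_F)/h)$. Then $\omega_{F,\alpha}\perp V_h^{a'}\circ L$, and
$$J_F(x')=h^{-n-a}\sum_\alpha\langle\omega_{F,\alpha},w\rangle\Big(\frac{x'-z_F'}{h}\Big)^\alpha. \tag{3.2}$$

Define
$$u=(-1)^{a+1}h^{-n-a}\sum_{F,\alpha}\Big(\int_F\phi\,\Big(\frac{x'-z_F'}{h}\Big)^\alpha dx'\Big)\,\omega_{F,\alpha}.$$
Then $u\perp V_h^{a'}\circ L$, and (3.1) and (3.2) give $\langle u,w\rangle=\langle e,w\rangle$ for all $w\in V_h^a$. Each integral has modulus at most $h^{n-1}\|\phi\|_0$. Since the balls are disjoint, $\|u\|_j\le Ch^{-j-a-1}\|\phi\|_0$. Finally, the support of $u$ lies within distance $Ch$ of that of $\phi$. ∎

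### 3.3. The Main Estimate

**Theorem 3.4.** *Let $f\in C_c^s(D)$ have no symmetries in $G$, let $M$ be oblique, and let $\lambda$ be the index of $(f,M)$.*

*(a) Uniformly for small $h$ and for $M'$ in a fixed neighborhood of $M$,*
$$\kappa_h(M')\asymp h^{-s-q-1}|M'-M|+h^{-s-p-1}\sigma(M'). \tag{3.3}$$
*In particular, such an $M'$ belongs to a compatible pair if and only if $\mu_{M'}$ vanishes on $W(M')$.*

*(b) Fix $\rho>0$. If $\lambda=0$, then $E_h=0$ for all small $h$. Otherwise, as $h\to0$,*
$$E_h\asymp h^\gamma,\qquad\gamma=\max\Big\{s+q+1,\ \frac{s+p+1}{\lambda}\Big\}.$$

*Proof.* Put $r=f\circ M'-g$, so that $\|r\|_0\le C|M'-M|$ for $M'$ near $M$. With $u=f'-f$, condition (2.1) reads
$$u\perp V_h^p,\qquad r+u\circ M'\perp V_h^q. \tag{3.4}$$

*Construction of a compatible image.* Let $\sigma=\sigma(M')$ be finite. By (2.2), the functional
$$\pi\circ M'^{-1}-\pi'\mapsto-\mu_{M'}(\pi)$$
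is well defined on the subspace $Q_q\circ M'^{-1}+Q_p$ of $P_d$ and has norm $\sigma$. Extend it to $P_d$ with the same norm. Represent the extension by a combination $\chi$ of fixed functions in $C_c^\infty(D)$ dual to the monomials. Then
$$\|\chi\|_s\le C\sigma,\qquad\chi\perp Q_p,\qquad e:=r+\chi\circ M'\perp Q_q .$$

Apply Lemma 3.3 to $\chi$, with $(a,a')=(p,q)$, $L=M'^{-1}$ and $O=D$. This gives $u_1$ with
$$u_1-\chi\perp V_h^p,\qquad u_1\circ M'\perp V_h^q,\qquad\|u_1\|_s\le Ch^{-s-p-1}\sigma .$$
For $M'$ near $M$, the function $e$ is supported in a fixed compact subset of $M^{-1}D$. Apply the lemma to $e$, with $(a,a')=(q,p)$, $L=M'$ and $O=M^{-1}D$. This gives $u_2$ with
$$u_2-e\perp V_h^q,\qquad u_2\circ M'^{-1}\perp V_h^p,\qquad\|u_2\|_s\le Ch^{-s-q-1}(|M'-M|+\sigma).$$

After shrinking the neighborhood of $M$, the function
$$u=\chi-u_1-u_2\circ M'^{-1}$$
belongs to $C_c^\infty(D)$. It is orthogonal to $V_h^p$, and $r+u\circ M'=(e-u_2)-u_1\circ M'$ is orthogonal to $V_h^q$. So (3.4) holds. Since $p\ge q$, this proves the upper bound in (3.3).

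*Size of any compatible image.* Let $u\in C_c^s(D)$ satisfy (3.4). By Lemma 3.1,
$$|\langle u,\psi\rangle|\le Ch^{s+p+1}\|u\|_s|\psi|\qquad(\psi\in P_d). \tag{3.5}$$
For $\pi\in Q_q$ and $\pi'\in Q_p$, condition (3.4) gives $\mu_{M'}(\pi)=-\langle u,\pi\circ M'^{-1}-\pi'\rangle$. Hence
$$\sigma(M')\le Ch^{s+p+1}\|u\|_s .$$
For any $\psi\in P_d$, condition (3.4) also gives
$$\mu_{M'}(\psi)=\langle r+u\circ M',\psi-S_h^q\psi\rangle-\langle u,\psi\circ M'^{-1}\rangle .$$
Apply Lemma 3.1 with $j=0$ to $r$ and with $j=s$ to $u\circ M'$. Together with (3.5) and Lemma 2.1, this yields
$$|M'-M|\le Ch^{q+1}|M'-M|+Ch^{s+q+1}\|u\|_s .$$
For small $h$ the first term on the right can be absorbed. This proves (a).

*Exclusion of distant transformations.* Let $M'\in G$ be arbitrary, and let $u$ satisfy (3.4) with $\|u\|_s<\rho$. The splines $\sum_k u(hk)B^p(\cdot/h-k)$ and $\sum_k g(hk)B^q(\cdot/h-k)$ approximate $u$ and $g$ to within $O(h)$ in $L^2$. So the first condition in (3.4) gives $\|u\|_{L^2}=O(h)$. Since $M'$ preserves volume, the second condition then gives
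$$\Phi(M'):=\langle f\circ M',g\rangle=\|g\|_{L^2}^2+O(h),$$
uniformly in $M'$.

The continuous function $\Phi$ attains its maximum $\|g\|_{L^2}^2$ only at $M$. It also tends to zero at infinity in $G$. Indeed, if the linear part of $M'$ grows, then $M'^{-1}D$ lies in a slab whose width tends to zero. If only the translation grows, the supports become disjoint. Hence $E_h\to0$.

*Proof of (b).* By the last step and (a), a transformation with $\kappa_h(M')<\rho$ and $|M'-M|=\delta>0$ satisfies
$$\delta\le Ch^{s+q+1},\qquad\sigma_*(\delta)\le Ch^{s+p+1}$$
for small $h$. This is impossible if $\lambda=0$, and it gives $\delta\le Ch^\gamma$ otherwise.

Conversely, let $\lambda>0$ and $\delta=ch^\gamma$. Choose $M'$ at distance $\delta$ from $M$ with $\sigma(M')\le\sigma_*(\delta)+ch^{s+p+1}$. If the constant $c>0$ is small enough, (3.3) gives $\kappa_h(M')<\rho$. ∎

We add three comments. First, if $q=0$, then $\sigma$ vanishes identically, since $G$ preserves the integral of an image. So $E_h\asymp h^{s+1}$ for every pair covered by the theorem, whatever the degree $p$.

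Second, the order $h^{s+q+1}$ is attained by a finite-dimensional least squares problem. The functional
$$\hat\mu_{M'}(\psi)=\langle f,S_h^p(\psi\circ M'^{-1})\rangle-\langle g,S_h^q\psi\rangle\qquad(\psi\in P_d)$$
can be computed from the data and is polynomial in $M'$. By Lemma 3.1 it differs from $\mu_{M'}$ by $O(h^{s+q+1})$. By Lemma 2.1, every minimizer of $\|\hat\mu_{M'}\|^2$ on a small fixed compact neighborhood of $M$ has error $O(h^{s+q+1})$.

Third, any better order requires complete data. Suppose that the inner products of $g$ with the B-splines meeting some fixed ball in $M^{-1}D$ are withheld. In the construction above, take $\chi=u_1=0$. Obtain $e$ from $r$ by subtracting a function of size $O(|M'-M|)$ that is supported in this ball and has the same $Q_q$-moments. The resulting pair agrees with all remaining data. Hence the lower bound $ch^{s+q+1}$ then holds for all degrees.

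## 4. Comparison with the Spline-Based Newton Algorithm

Let $c^f$ and $c^g$ be the coefficients of the least squares approximations of degrees $2$ and $1$. In our notation, and up to a positive factor, the algorithm of [9, section 4.2] maximizes
$$\Phi_h(M')=h^n\sum_{k,l\in\mathbb Z^n}c_k^f\,c_l^g\,B^4\big(M'(hl)/h-k\big).$$

**Theorem 4.1.** *Let $G=SA(n)$, and assume in addition that $f\in C^\infty$. Put $\Sigma=I+(A^\top A)^{-1}$ and $J=\int\nabla g\,\nabla g^\top dx$, and suppose that $\Sigma J$ is not a multiple of $I$. Then, for small $h$, the function $\Phi_h$ has exactly one critical point $M_h$ in a fixed neighborhood of $M$. It is a local maximum, and $|M_h-M|\asymp h^2$.*

*Proof.* Let $m_a=b_a/\sum_{k}b_a(\cdot+2\pi k)^2$. The denominator is a positive trigonometric polynomial. The normal equations give $c_k^f=f_h(hk)$ and $c_l^g=g_h(hl)$, where
$$\hat f_h(\xi)=m_2(h\xi)\hat f(\xi),\qquad\hat g_h(\xi)=m_1(h\xi)\hat g(\xi).$$
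Both families are bounded in the Schwartz space for $h\le1$.

The local operator
$$z\mapsto\sum_kz(hk)B^4(\cdot/h-k)-z*h^{-n}B^4(\cdot/h)$$
annihilates $P_4$, by the computation in Lemma 3.1. By Taylor's formula it maps $f_h$ to a function of $C^2$ norm $O(h^3)$. Put $F_h=f_h*h^{-n}B^4(\cdot/h)$. Poisson summation in $l$ now gives
$$\Phi_h(M')=\langle F_h\circ M',g_h\rangle+O(h^3)$$
in $C^2$ near $M$. Moreover,
$$m_2b_4=1-\frac{|\xi|^2}{12}+O(|\xi|^4),\qquad m_1=1+\frac{|\xi|^2}{12}+O(|\xi|^4).$$
Therefore, again in $C^2$ near $M$,
$$\Phi_h=\Phi+\frac{h^2}{12}R+O(h^3),\qquad R(M')=\langle(\Delta f)\circ M',g\rangle-\langle f\circ M',\Delta g\rangle .$$

The Hessian of $\Phi$ at $M$ is the negative definite form $X\mapsto-\|Xg\|_{L^2}^2$. So $\Phi_h$ has a unique critical point $M_h$ near $M$. It is a local maximum and satisfies $|M_h-M|\asymp|d\Phi_h(M)|$.

It remains to show that $dR(M)\ne0$. We have $(\Delta f)\circ M+\Delta g=\operatorname{div}(\Sigma\nabla g)$ and $\nabla(Xg)=\Omega^\top\nabla g+X\nabla g$. Since $X$ is skew-adjoint,
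$$\frac{d}{d\tau}\Big|_{\tau=0}R(Me^{\tau X})=\int\nabla(Xg)^\top\Sigma\nabla g\,dx=\operatorname{tr}(\Omega\Sigma J).$$
By hypothesis this is nonzero for some traceless $\Omega$. ∎

For a given $g$, the hypothesis on $\Sigma J$ excludes only a proper algebraic set of matrices $A$.

## 5. Conclusions

For images without symmetries and for oblique transformations, the order of the optimal registration error from spline coefficients is determined by the smoothness, the degrees and finitely many moments. For generic $C^3$ data in dimensions two and three, the error of the spline-based method of [9] on $SA(n)$ can be reduced to order $h^5$, and no method can guarantee more. On $SE(n)$ the same coefficients generically permit exact registration for small $h$.

We have not treated grids with parallel knot hyperplanes, which include pure translations, and we have imposed no sign constraint on the images. For $p=q=1$ and $n\ge5$, the generic error is either zero or of order $h^{s+2}$, and we have not decided which.

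## 6. Appendix: Generic exponents

We call $(f,M)$ *generic* if $A$ and finitely many moments of $g$ jointly avoid a proper algebraic set. The excluded set depends only on $G$, $p$ and $q$. Any finite list of values occurs as the moments of a smooth compactly supported image. To show that a maximal rank condition holds generically, it therefore suffices to verify it for one $A$ and one list of moments.

Let $\ell(\psi)=\langle g,\psi\rangle$. For a space $U$ of polynomials, taken modulo constants, define
$$T_U:\mathfrak g\to U^*,\qquad (T_UX)(\pi)=\ell(X\pi).$$
All dimensions below are counted modulo constants. If $a_1,\dots,a_n$ are the columns of $A^{-1}$, then
$$W=W(M)=\{\pi\in Q_q:(a_i\cdot\nabla)^{p+1}\pi=0\text{ for all }i\}.$$
This space contains $Q_q\cap P_p$, is spanned by homogeneous forms, and is closed under differentiation.

For generic $A$, the map $\pi\mapsto\pi\circ M'^{-1}\bmod Q_p$ on $Q_q$ has constant rank for $M'$ near $M$. Its kernel $W(M')$ then varies smoothly, and its nonzero singular values are bounded above and below. Consequently, near $M$,
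$$\sigma(M')\asymp\|\mu_{M'}|_{Q_q}\|\qquad\text{on }Z=\{M':\sigma(M')<\infty\}. \tag{6.1}$$
Moreover, $Z$ is locally the zero set of a smooth map whose differential at $M$ is $-T_W$. This gives three criteria.

**(i)** If $T_W$ is injective, then $M$ is isolated in $Z$, and so $\lambda=0$.

**(ii)** If $M$ is not isolated in $Z$, then $\lambda\ge1$ by (6.1). For $p=q$ this gives $\gamma=s+q+1$. If $T_{Q_q}$ is injective as well, then $\lambda=1$ and $\gamma=s+p+1$.

**(iii)** The point $M$ is not isolated in $Z$ in either of the following cases.

- $T_W$ is surjective and $\dim W<\dim G$. This follows from the implicit function theorem.
- A fixed space $U\subset Q_q$ contains $W(M')$ for all $M'$ near $M$, and $T_U$ is generically not injective. For generic $\ell$, the rank of $M'\mapsto\mu_{M'}|_U$ is maximal at $M$ and hence locally constant. The zero set of this map is then a manifold of positive dimension contained in $Z$. If $U=Q_q$, we even get $\lambda=\infty$.

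For $p=2$ we use the following way of verifying (i).

**Lemma 6.1.** *Let $G=SA(n)$ and $p=2$. Let $H$ be the space of cubic forms in $Q_q$, and put $\mathfrak h=\ker T_{Q_q\cap P_2}$. Suppose that, for some $\ell$, the map $T_H$ is injective on $\mathfrak h$ and $\dim\mathfrak h+n\le\dim H$. Then $T_W$ is generically injective.*

*Proof.* The space $W$ contains $Q_q\cap P_2$ and all $\pi\in H$ that vanish at $a_1,\dots,a_n$. The points whose evaluation functionals lie in a given proper subspace of $H^*$ are zeros of a nonzero cubic. We can therefore choose linearly independent vectors $a_1,\dots,a_n$, one after another, whose evaluations are independent modulo $T_H\mathfrak h$. Rescaling one of them gives $\det A=1$.

The image of $T_{Q_q\cap P_3}$ and the $n$ evaluations of the cubic part then span a space of dimension $\dim G+n$. This is a maximal rank condition, and it implies that $T_W$ is injective. ∎

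**Theorem 6.2.** *Let $(f,M)$ be generic and satisfy the assumptions of Theorem 3.4. Then $E_h\asymp h^\gamma$ with $\gamma$ as in the following table, where "exact" means that $E_h=0$ for small $h$.*

| degrees and dimension | $SE(n)$ | $SA(n)$ |
|---|---|---|
| $q=0$ | $s+1$ | $s+1$ |
| $p=q=1$, $n\le4$ | $s+2$ | $s+2$ |
| $q=1$, $p\ge2$, $n\le4$ | exact | $s+2$ |
| $q=1$, $p\ge2$, $n\ge5$, $n+p\le8$ | exact | $s+p+1$ |
| $q=1$, $p\ge2$, $n\ge5$, $n+p\ge9$ | exact | exact |
| $n=p=q=2$ | exact | $s+3$ |
| $q\ge2$, all other cases | exact | exact |

*Proof.* The case $q=0$ was settled in section 3.3. In all examples below we take $\ell(1)=1$ and $\ell(x_i)=0$, so that $\ell(Xx_i)=v_i$.

We also use the Cremona involution. For a form $\pi\in Q_1$ of degree $m$, the polynomial
$$\tilde\pi(x)=x_1\cdots x_n\,\pi(1/x_1,\dots,1/x_n)$$
is a form of degree $n-m$. Generically the $a_i$ have no zero coordinate; let $\tilde a_i$ be their coordinatewise reciprocals. If $\pi\in W$ and $m>p$, then $\pi$ vanishes to order at least $m-p$ at each $a_i$. Hence $\tilde\pi$ vanishes to the same order at each $\tilde a_i$.

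*The group $SE(n)$, $q\ge1$.* Take $\ell(x_ix_j)=i\,\delta_{ij}$. Then $\ell(X(x_ix_j))=(j-i)\Omega_{ij}$ for $i\ne j$. So $T_{Q_1\cap P_2}$ is generically bijective, and (i) applies for $p\ge2$.

Let $p=q=1$ and $n\le4$. For a cubic form $\pi\in W$, the form $\tilde\pi$ has degree at most one and a double zero, so $\pi=0$. Thus $W\subset Q_1\cap P_2$. The inclusion is proper, since $x_1x_2\notin W$. Now the first case of (iii) and then (ii) apply.

*The group $SA(n)$, $q\ge2$.* Take $\ell(x_ix_j)=\delta_{ij}$ and $\ell(x_i^3)=1$, and let the other third moments be zero. Then $\ker T_{P_2}=so(n)$. On this space $\ell(X(x_i^2x_j))=\Omega_{ji}$ for $i\ne j$. So $T_{Q_2\cap P_3}$ is injective, and (i) applies for $p\ge3$. For $p=2$ and $n\ge3$, Lemma 6.1 applies, because
$$\tbinom n2+n\le\tbinom n3+n(n-1)=\dim H .$$

Let $n=p=q=2$. A cubic form in $W$ vanishes on both axes and at $a_1$ and $a_2$, so it is zero. Thus $W(M')=P_2$ near $M$. Let $c$ be the centroid of $g$ and $\Gamma$ its matrix of central second moments. Generically both are defined and $\Gamma$ is invertible. For a skew matrix $\Theta\ne0$, the element $(\Gamma\Theta,-\Gamma\Theta c)$ of $\mathfrak g$ lies in $\ker T_{P_2}$. Now the second case of (iii) and then (ii) apply.

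*The group $SA(n)$, $q=1$, $n\le4$.* Here $\dim Q_1=2^n-1<n^2+n-1=\dim G$. So (iii) gives $\lambda=\infty$.

*The group $SA(n)$, $q=1$, $n\ge5$, $p\ge2$.* Take
$$\ell(x_ix_j)=\delta_{ij},\qquad\ell(x_j^2x_k)=j\quad(j\ne k),\qquad\ell(x_ix_jx_k)=\varepsilon c_{ijk}\quad(i<j<k).$$
Here $c_{ijk}=1$ if $k\ge6$ and $\{i,j\}$ is a diagonal of the pentagon with vertices $1,\dots,5$. Otherwise $c_{ijk}=0$.

The space $\mathfrak h=\ker T_{Q_1\cap P_2}$ is given by $v=0$ and $\Omega_{ij}=-\Omega_{ji}$ for $i\ne j$. Its dimension is $\binom n2+n-1$. Use the coordinates $y_{ij}=y_{ji}=(j-i)\Omega_{ij}$ and $z_i=\varepsilon\Omega_{ii}$ on $\mathfrak h$, where $\sum_i z_i=0$. As $\varepsilon\to0$, the equations $\ell(X(x_ix_jx_k))=0$ tend to
$$y_{ij}+y_{ik}+y_{jk}+c_{ijk}(z_i+z_j+z_k)=0\qquad(i<j<k). \tag{6.2}$$

Consider first the indices $1,\dots,5$. Let $Y$ be the sum of the ten numbers $y_{ij}$, and let $Y_i$ be the sum of the four that involve $i$. Adding all ten equations gives $Y=0$. Adding the four that avoid $i$ gives $Y_i=0$. The equation for the triple complementary to $\{i,j\}$ reads $Y-Y_i-Y_j+y_{ij}=0$. Hence $y_{ij}=0$ for $i,j\le5$.

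For $n=5$, the system (6.2) is exact for every $\varepsilon$, and it leaves only diagonal $\Omega$. Let $\ell=1$ on all quartic monomials. Then $\ell(X\prod_{j\ne i}x_j)=-\Omega_{ii}$ for diagonal $\Omega$. So $T_{Q_1\cap P_4}$ is injective.

For $n\ge6$, let $k\ge6$. The sides of the pentagon give $y_{ik}+y_{jk}=0$ along an odd cycle, so $y_{ik}=0$ for $i\le5$. The triples $\{1,k,l\}$ give $y_{kl}=0$ for $k,l\ge6$. The diagonals form another odd cycle and give $z_i=-z_k/2$ for $i\le5$. Then $0=\sum_i z_i=(n-\frac{15}2)z_k$, so all $z_i$ vanish. Thus (6.2) has only the trivial solution, and $T_{Q_1\cap P_3}$ is injective for small $\varepsilon\ne0$.

Criterion (i) now applies for $n=5$, $p\ge4$ and for $n\ge6$, $p\ge3$. For $n\ge7$ and $p=2$ it applies by Lemma 6.1, because $\binom n2+2n-1\le\binom n3$. These are all the cases with $n+p\ge9$.

Finally, let $n+p\le8$, so that $(n,p)$ is $(5,2)$, $(5,3)$ or $(6,2)$. For generic $A\in SL(n)$ the vectors $\tilde a_i$ form a basis, as one sees by choosing them first and rescaling. For a quartic form $\pi\in W$, the form $\tilde\pi$ has degree $n-4\in\{1,2\}$. It vanishes on this basis to order at least $4-p\ge n-4$, so it is zero. Therefore $W(M')\subset U:=Q_1\cap P_3$ near $M$.

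If $n=5$, then $\dim U=25<29=\dim G$, and the second case of (iii) applies. If $n=6$, then $\dim U=41=\dim G$, so $T_U$ is bijective. Since $x_1x_2x_3\notin W$, the first case of (iii) applies. In both dimensions $T_{Q_1}$ is injective, and (ii) gives $\gamma=s+p+1$. ∎
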